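# Optimal Deterministic Coloring of Linked Lists in o(log\* n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic EREW PRAM algorithm that 3-colors linked lists with a total of $n$ nodes in $O(n/p+(\log\log^* n)^{10})$ time, using $p$ processors and $O(n)$ space. The machine has $O(\log n)$-bit words with unit-time arithmetic and bit operations. In particular, $n/\log^* n$ processors suffice for $O(\log^* n)$ time. The best previous algorithms with linear work need time $O(\log^{(i)} n)$ for a fixed constant $i$. Our bound also holds for maximal independent set, maximal matching and $(\Delta+1)$-coloring in graphs of constant degree $\Delta$. As an application, lists of length at most a given $l$ can be contracted and ranked in $O(\log l+(\log\log^* n)^{11})$ time with $O(n)$ operations, where only the steps of running processors are counted.

**Keywords:** Parallel algorithms, linked lists, symmetry breaking, optimal speedup, EREW PRAM.

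## 1 Introduction

A 3-coloring of a linked list gives each node one of three colors so that neighboring nodes get different colors. It yields a maximal independent set or a maximal matching in constant time, and so tells a parallel algorithm which nodes may be paired off together. A sequential machine colors a list in $O(n)$ time. A parallel algorithm is therefore called *optimal* if its processor-time product is $O(n)$. We ask how fast an optimal deterministic algorithm can be.

We work on the EREW PRAM, where no memory cell is accessed by two processors in the same step. Words have $O(\log n)$ bits. Addition, subtraction, multiplication, integer division, shifts, bitwise Boolean operations and $\lfloor\log x\rfloor$ take unit time. Each processor knows $n$, $p$ and its own number. No precomputed tables are used. Logarithms are to base 2, $\log^{(i)}$ is the $i$-fold logarithm, and $\log^* n=\min\{i:\log^{(i)}n\le 1\}$.

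The deterministic coin tossing of Cole and Vishkin [6] takes $O(\log^* n)$ time with $n$ processors. Goldberg, Plotkin and Shannon [9] extended it to graphs of constant degree. Cole and Vishkin also gave an optimal version with time $O(\log n)$. Han [10] obtained the tradeoff
$$O(n\log i/p+\log^{(i)}n+\log i).$$
At one end this gives time $O(\log\log^* n)$ with superlinear work. It is optimal only for constant $i$, when the time is $O(\log^{(i)}n)$. To our knowledge this has been the best time for linear work since 1989; it is the bound used by Anderson and Blelloch [1, Lemma 1]. Recent linear-work algorithms for general graphs [8, 12] have polylogarithmic depth.

Coloring is also the bottleneck in contracting many short lists. Anderson and Miller [2] contract lists in $O(n/p+\log n)$ time. Han [11] asks for $O(n/p+\log l)$ when no list is longer than $l$. He states this bound for $l=\Omega(\log^{(i)}n)$ with constant $i$, and traces the restriction to the cost of 3-coloring.

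We show that lists can be 3-colored in time
$$O\big(n/p+(\log\log^* n)^{10}\big).$$
Thus optimal speedup is possible in the $O(\log^* n)$ time of coin tossing, and even in time polynomial in the fastest bound of [10]. The result is asymptotic, and we have not tried to make the constants or the exponent small.

For contraction we obtain $O(n)$ operations and $O(\log l)$ time whenever $\log l\ge(\log\log^* n)^{11}$. That application counts operations. The coloring bound holds for a fixed set of $p$ processors and includes all the cost of allocating them.

## 2 Preliminary

The input is an array of $n$ nodes with successor pointers. A node has at most one successor and at most one predecessor, and is not its own successor. Circular lists are allowed. Predecessor pointers are found with $O(1)$ operations per node. A coloring of lists always means a proper coloring. We assume that $n$ is large and put
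$$\lambda=\lceil\log\log^* n\rceil+2,\qquad M=\lambda^{10}.$$
Note that $O(M)$ bits fit in one word.

Suppose lists are colored by labels of $z$ bits. In one *coin toss* [6], each node finds the least position $j$ where its label differs from that of its successor, taking $j=0$ if it has none. Its new label is $2j$ plus bit $j$ of its old label. This is a coloring with at most $2z$ colors.

A constant number of colors is reduced to three in constant time by recoloring one class at a time. Hence, if the links are split into two sets and each set is 3-colored separately, the pairs of colors give a 3-coloring for all the links in constant time.

The next two lemmas are in essence from [10]. We include proofs because we need them without tables.

**Lemma 1.** *With one processor per node, lists whose nodes have distinct $O(\log n)$-bit names can be 3-colored in $O(\lambda)$ time.*

*Proof.* Some $L=\log^* n+O(1)$ tosses reduce any coloring by $O(\log n)$-bit labels to six colors. First make $e$ tosses, where $e$ is a constant chosen below. The labels now have $z=O(\log^{(e)}n)$ bits. In $O(\log L)$ steps of pointer jumping [15], each node packs its own label and those of its next $L$ successors into an integer $\sigma$, with a special symbol for missing nodes.

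The color of the node after $L$ more tosses is $F(\sigma,z,L)$ for a fixed function $F$, which is computable in polynomial time and so is Kalmár elementary. Every Kalmár elementary function equals a fixed term built from its variables and constants by addition, truncated subtraction, multiplication, integer division and $x\mapsto2^x$ [13, 14]. The intermediate values of the term for $F$ are bounded by a tower of twos of fixed height with $\sigma+z+L$ on top. For a large enough constant $e$ they are at most $n$, and $F$ is evaluated in constant time. The number $L$ is obtained from $\log^{(e)}n$ in the same way. $\square$

**Lemma 2.** *Suppose each processor holds at most $t$ nodes, and the lists are colored by $z$-bit labels that fit in a word. Then they can be 3-colored in $O(t+\log z)$ time.*

*Proof.* Two tosses give a coloring $f$ with $O(\log z)$ colors. Each processor sorts its nodes by $f$ using counting sort. Let $j(v)$ be the position of $v$ in this order.

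We make two passes. Node $v$ is treated at step $j(v)$ of the first pass and at step $j(v)+f(v)$ of the second. In both passes a processor treats at most one node per step. A treated node takes the least color in $\{0,1,2\}$ not taken by a neighbor at an earlier step of that pass. Neighbors with different positions get different colors in the first pass. Neighbors with equal positions get different colors in the second. Now combine the two passes. $\square$

Our algorithm stores the nodes in rows and columns and keeps each list within one row. This layout, and the idea of walking alternately along two rows, come from [11]. We do not use the packing theorem of that paper. We add two ideas.

The first is to color a list that is not in the input. Two rows $a,b$ are partial permutations of the columns, and we color their commutator $aba^{-1}b^{-1}$. This list has half as many nodes as the two rows, yet its coloring disposes of at least two thirds of their nodes. The two subproblems thus have relative sizes $1/2$ and $1/3$. Their sum is below 1, as in linear-time selection [3]. The proof uses the classical fact, familiar from picture-hanging puzzles [7], that a commutator collapses when either letter is erased.

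The second idea deals with the remaining third, which may be spread unevenly over the columns. Packing it by prefix sums takes $\log n$ time. Balancing it between neighboring columns resembles sinkless orientation, for which deterministic local algorithms need $\Omega(\log n)$ rounds [4, 5]. We therefore leave the nodes in their columns, and let lightly loaded columns give away future steps of their processors.

## 3 The Algorithm

### 3.1 Localization

A *row* on a set $X$ of columns is a one-to-one partial map of $X$ into itself without fixed points. It is a set of lists with one node in each column.

Algorithm **Localize**

1. Store the nodes in an array with $M$ rows and $\lceil n/M\rceil$ columns, filling spare cells with isolated nodes. Assign one processor to each column.
2. Take the links that join different rows of the array. The row numbers color them. Use Lemma 2 to 3-color them, and set them aside.

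This takes $O(M)$ time. It remains to 3-color $M$ rows in $O(M)$ time with one processor per column.

### 3.2 Coloring Two Rows Through Their Commutator

Let $a,b$ be rows on $X$. For a word $u$ in the letters $a,b,a^{-1},b^{-1}$, let $xu$ be the column reached from $x$ by applying the letters from left to right. If some step is undefined, put $xu=\bot$.

**Lemma 3.** *Each of the following takes constant time with one processor per column.*

1. *From $a$ and $b$ we construct a row $g$ on $X$.*
2. *From any 3-coloring of $g$ we construct disjoint sets $S_a,S_b\subseteq X$ and a row $h$ on $S=S_a\cup S_b$, such that*
$$xb\in X\setminus S\ \text{ for all }x\in S_a,\qquad xa\in X\setminus S\ \text{ for all }x\in S_b.$$
3. *From any 3-coloring of $h$ we then construct 3-colorings of $a$ and of $b$.*

We call $xb$ the *helper* of $x\in S_a$, and $xa$ the helper of $x\in S_b$. Since $a$ and $b$ are one-to-one, $|S_a|$ and $|S_b|$ are at most $|X\setminus S|$. So $|S|\le\frac23|X|$, which is one third of the $2|X|$ nodes of the two rows.

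*Proof. Part 1.* Let $w=aba^{-1}b^{-1}$. Give each column a *kind*
$$\kappa(x)=\begin{cases}b&\text{if }xa=\bot,\\ a&\text{if }xa\ne\bot,\text{ and either }xb=\bot\text{ or }xw=x,\\ w&\text{otherwise.}\end{cases}$$
Put $xg=x\kappa(x)$ if this column exists and has the same kind as $x$. Otherwise $xg$ is undefined. The map $g$ preserves kinds and is one-to-one on each kind. It has no fixed point, so it is a row.

*Part 2.* Let $c(x)$ be the pair formed by $\kappa(x)$ and the given color of $x$, and let $c(\bot)=\bot$. Whether or not $xg$ is defined,
$$c(x\kappa(x))\ne c(x)\qquad\text{for every }x\in X.\tag{1}$$
For $s\in\{a,b\}$ and $j\in\{3,4\}$ define
$$U_s^j=\{x\in X:\ c(xsu)=c(xu)\text{ for all words }u\text{ with }|u|\le j\},$$
and write $U_s=U_s^4\subseteq U_s^3$. If $x\in U_s^j$, the empty word shows that $xs\ne\bot$. Therefore
$$c(xs^{-1}u)=c(xss^{-1}u)=c(xu)\qquad\text{for }|u|\le j-1.$$
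So at such a column a leading $s$ or $s^{-1}$ can be erased. We prove three claims.

**(A)** *$U_a^3$ and $U_b^3$ are disjoint.*

If $x$ is in both, then $c(xa)=c(xb)=c(x)$, and
$$c(xw)=c(xba^{-1}b^{-1})=c(xa^{-1}b^{-1})=c(xb^{-1})=c(x).$$
This contradicts (1) whatever the kind of $x$ is.

**(B)** *If $x\in U_a$, then $y=xb$ exists and is in neither $U_a$ nor $U_b$.*

The kind of $x$ is not $b$, because $xa$ exists. It is not $a$, by (1). So it is $w$, and $y$ exists. If $y\in U_b$, then for $|u|\le3$,
$$c(xu)=c(yb^{-1}u)=c(yu)=c(xbu).$$
Thus $x\in U_b^3$, contrary to (A). If $y\in U_a$, then
$$c(xw)=c(xba^{-1}b^{-1})=c(ya^{-1}b^{-1})=c(yb^{-1})=c(x),$$
contrary to (1).

**(C)** *If $x\in U_b$, then $y=xa$ exists and is not in $U_a$. If moreover $y\in U_b$, then $xab=xba$ and $c(y)\neq c(x)$.*

By (1) the kind of $x$ is not $b$, so $y$ exists. As in (B), $y\in U_a$ would give $x\in U_a^3$, contrary to (A). If $y\in U_b$, then
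$$c(xw)=c(yba^{-1}b^{-1})=c(ya^{-1}b^{-1})=c(xb^{-1})=c(x).$$
By (1) the kind of $x$ is not $w$ either. So it is $a$, and $c(y)\ne c(x)$. Since $xb$ exists, kind $a$ means $xw=x$, which gives $xab=xba$.

Now let $H$ be the graph on $U_b$ that joins $x$ to $xa$ whenever both are in $U_b$. It has degree at most two, and by (C) it is colored by $c$ with nine colors. Compute a maximal independent set $S_b$ of $H$, one color at a time, and put $S_a=U_a$.

These sets are disjoint by (A). For $x\in S_a$, the column $xb$ exists and is outside $S$ by (B). For $x\in S_b$, the column $xa$ exists and is outside $S_a$ by (C), and it is outside $S_b$ by independence. Finally, for $s\in\{a,b\}$, put $xh=xs$ whenever $x$ and $xs$ are both in $S_s$. This defines a row on $S$.

*Part 3.* For $x\in S_s$ let $d(x)$ be the pair formed by $s$ and the given color of $x$. Put $d=0$ on $X\setminus S$ and on $\bot$. Then
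$$d(xs)\ne d(x)\qquad\text{for }x\in S_s.\tag{2}$$
Define
$$\varphi(x)=\Big(\big(c(xu)\big)_{|u|\le4},\ d(x),\ d(xa),\ d(xa^{-1})\Big).$$
We show that $\varphi(xs)\ne\varphi(x)$ whenever $s\in\{a,b\}$ and $xs$ exists. If $x\notin U_s$, the first components differ. If $x\in S_s$, the second components differ by (2). In the remaining case $s=b$ and $x\in U_b\setminus S_b$. By maximality, $x$ has a neighbor $y\in S_b$ in $H$.

- If $y=xa$, then (C) gives $xba=yb$. By (2), $d(xba)\ne d(y)=d(xa)$, so the third components differ.
- If $x=ya$, then (C) applied to $y$ gives $xb=yba$, so $xba^{-1}=yb$. By (2), $d(xba^{-1})\ne d(y)=d(xa^{-1})$, so the fourth components differ.

Thus $\varphi$ colors both rows with a constant number of colors. Reduce it to three colors on each row.

All three parts only follow a constant number of fixed words from each column. Every word acts as a one-to-one partial map. So the accesses are exclusive if the words are followed one at a time. $\square$

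### 3.3 Schedules

Put
$$D=\big\lceil4.3\lceil\log\lambda\rceil\big\rceil,\qquad P=2^D.$$
The recursion will have depth $D$. Each column has $P$ virtual processors, called its *agents*. Their registers and stacks are kept in the memory of the column.

Time is divided into *slots* of a constant number of machine steps. A *ticket* is a pair consisting of a real processor and a slot. Each ticket has a memory cell called its *mailbox*. At the start of a slot, each processor reads its mailbox for that slot. If the mailbox is empty, it waits. If the mailbox names an agent, the processor loads the registers of that agent, makes the agent's next *move*, and stores the registers.

A move consists of constant bookkeeping together with either one PRAM instruction or the handling of up to 100 tickets. To *handle* a ticket is to read it from an array, possibly copy it to another array, and write its mailbox. The slot length is chosen so that any move fits in it.

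A *round* for a set $X$ of columns consists of one move by every agent of these columns, where no two of the moves access the same cell. The order of the moves in a round is then immaterial. In particular, one step of an EREW algorithm run by the agents is a round.

A *schedule* for $X$ of length $R$ and width $\omega\le P$ consists of an array of tickets $T_x[0..2PR-1]$ for each $x\in X$, with three properties.

- **(S1)** All the tickets $T_x[j]$ are distinct.
- **(S2)** The slot $\tau_j$ of $T_x[j]$ does not depend on $x$. The sequence $\tau_0,\tau_1,\dots$ is nondecreasing and takes no value more than $\omega$ times.
- **(S3)** Before slot $\tau_0$, the mailbox of $T_x[j]$ is set to agent number $j\bmod 2P$ of column $x$ if $j\bmod 2P<P$, and is emptied otherwise.

We call the indices $2Pf,\dots,2P(f+1)-1$ *frame $f$*. By (S2),
$$j'\ge j+P\quad\Longrightarrow\quad\tau_{j'}>\tau_j.\tag{3}$$
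Every agent moves once in the first half of a frame. By (3), these moves are over before any ticket of the next frame comes up. So each frame executes one round, as long as its mailboxes are left unchanged. Consecutive frames of a schedule again form a schedule.

### 3.4 Recursive Coloring

Let $C$ be a sufficiently large integer constant. Define $\beta_0=E_0=C\lambda$ and, for $1\le k\le D$,
$$\beta_k=\lceil0.85\,\beta_{k-1}\rceil+C,\qquad E_k=\lceil2.05\,E_{k-1}\rceil+3\beta_{k-1}+C\lambda.$$
Every agent has its own copy of these numbers. Put
$$R_k(m)=\Big\lceil\frac{3\beta_km}{2P}\Big\rceil+E_k.$$
A schedule of this length gives a column about $3\beta_k$ tickets per node, plus a reserve.

The following algorithm is run by the agents of $X$ on $m\le M$ rows, under a schedule of length $R_k(m)$. For $k\ge1$ we abbreviate
$$\mu=\lceil m/2\rceil,\quad\beta=\beta_{k-1},\quad E=E_{k-1},\quad W=\lceil\beta\mu/P\rceil+E+2.$$

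Algorithm **Color**$(k,X,m)$

If $k=0$, apply Lemma 1 with each agent acting for at most $\lceil m/P\rceil$ nodes, and go to Step 7.

1. Group the rows into $\mu$ pairs, adding a row without links if $m$ is odd. For each pair $r$, construct the row $g_r$ of Lemma 3.
2. Color $g_1,\dots,g_\mu$ by running Color$(k-1,X,\mu)$ in the next $R_{k-1}(\mu)$ frames.
3. For each pair $r$, construct $S_a^r$, $S_b^r$ and $h_r$ by Lemma 3. The *pattern* of column $x$ is the string in $\{a,b,0\}^\mu$ whose $r$th symbol is $s$ if $x\in S_s^r$, and is 0 if $x$ is in neither set. Let $X_\pi$ be the set of columns with pattern $\pi$. For each $r$ with $\pi_r\ne0$, the links of $h_r$ with both ends in $X_\pi$ form a row on $X_\pi$. Number these rows $1,\dots,m_\pi$ in order of $r$.
4. Call the $W$ frames that follow this step the *window*. Deal out its tickets, as described below, so that each nonempty $X_\pi$ gets a schedule of length $R_{k-1}(m_\pi)$.
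5. Each nonempty $X_\pi$ runs Color$(k-1,X_\pi,m_\pi)$ under its own schedule.
6. Resume after the window. The links of the rows $h_r$ omitted in Step 5 join columns with different patterns, so the patterns color them. Use Lemma 2 to 3-color these links. Combine this with the result of Step 5 to 3-color every $h_r$. Then 3-color the $m$ given rows by Lemma 3.
7. Make idle moves, and return in the round of the last frame.

Steps 1, 3, 4 and 6 are padded so that their numbers of rounds depend only on $k$ and $m$. The sets $X_\pi$ are never collected or counted. A column needs only its own pattern and those of its neighbors.

In Step 4, cut the first $2\beta\mu$ indices of the window into intervals
$$I_{1,a},\ I_{1,b},\ \dots,\ I_{\mu,a},\ I_{\mu,b}$$
of $\beta$ indices each. Let $J$ be the next $2P(E+1)$ indices. All these intervals end before the last frame of the window.

Algorithm **Deal** (for column $x$ with pattern $\pi$)

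1. Empty the mailboxes of all tickets $T_x[j]$ in the window. All columns finish this before going on.
2. For every $r$ with $\pi_r=s\ne0$, let $y$ be the helper of $x$ in pair $r$. Take the tickets $T_x[j]$ for $j\in I_{r,a}\cup I_{r,b}$, and the tickets $T_y[j]$ for $j\in I_{r,s}$. Also take $T_x[j]$ for $j\in J$.
3. List the tickets taken in nondecreasing order of $j$. Copy the first $2PR_{k-1}(m_\pi)$ of them to a new array, and set their mailboxes as (S3) requires.

**Lemma 4.** *Suppose the schedule of $X$ has width $\omega\le P/2$. Then Deal gives the sets $X_\pi$ schedules of length $R_{k-1}(m_\pi)$ and width $2\omega$, with no ticket in common. Their slots lie strictly after the last round of Step 4 and strictly before the first round of Step 6. Deal takes at most $(\beta\mu/P+E)/20+\beta+3$ rounds.*

*Proof.* A column with pattern $\pi$ takes $3\beta m_\pi+2P(E+1)\ge2PR_{k-1}(m_\pi)$ tickets, which is enough.

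Consider a ticket $T_y[j]$ with $j\in I_{r,s}$. If $y\in S_a^r\cup S_b^r$, then by Lemma 3 $y$ is nobody's helper in pair $r$, and only $y$ takes the ticket. Otherwise the ticket can be taken only by a column of $S_s^r$ whose helper is $y$, and there is at most one such column. A ticket with index in $J$ is taken only by its owner. So no ticket is taken twice.

The sequence of old indices $j$ that a column lists is determined by its pattern, and no index occurs in it more than twice. The slot of a ticket depends only on its old index. This proves (S2) with width $2\omega$. The statement about slots follows from (3), since the second half of each frame of Step 4 is idle and the last frame of the window is not dealt. In particular the mailboxes are set in time for (S3).

For the cost, give each agent at most $\lceil\mu/P\rceil$ pairs. A pair requires emptying $2\beta$ mailboxes and copying at most $3\beta$ tickets. The rest of the window has at most $2P(E+3)$ mailboxes to empty and at most $2P(E+1)$ tickets to copy, and we divide these evenly among the agents. The new position of a ticket is found in constant time from the numbering of Step 3, because each pair with $\pi_r\neq0$ contributes exactly $3\beta$ tickets. In each of the two stages, emptying and copying, different agents handle different tickets. An agent handles at most $5\beta(\mu/P+1)+4E+8$ tickets in all, at 100 per move. This gives the stated bound. $\square$

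**Lemma 5.** *Let $0\le k\le D$ and $m\le M$. Given a schedule of length $R_k(m)$ and width $2^{D-k}$, Color$(k,X,m)$ 3-colors its rows and returns in the round of the last frame. It uses only the tickets and mailboxes of this schedule and the memory of the columns of $X$. All its accesses are exclusive.*

*Proof.* We use induction on $k$. For $k=0$ we need $O(\lambda(m/P+1))$ rounds, which is at most $R_0(m)$ when $C$ is large.

Let $k\ge1$. The induction hypothesis applies to Step 2. By Lemma 4 it also applies to each call in Step 5. The calls in Step 5 overlap in time and are not synchronized with one another. But they have disjoint columns and disjoint tickets, so they access disjoint memory.

Each of these calls returns in its own last frame, and the window tickets that were not dealt have empty mailboxes. So every agent of $X$ makes its next move in the first frame after the window. By Lemma 4 all the calls have finished by then. Correctness now follows from Lemmas 2 and 3, provided that the frames suffice.

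We first bound the cost of Steps 1, 3 and 6. Each agent acts for at most $\lceil\mu/P\rceil$ consecutive pairs, so Lemma 3 costs $O(m/P+1)$ rounds. A pattern fits in one word. The pattern and the numbering of the rows are computed by prefix sums and a broadcast among the agents of the column, in $O(m/P+\log P)$ rounds. A copy of the pattern is stored with each pair, where the neighbors in $h_r$ can read it exclusively. Lemma 2 costs $O(m/P+\log M)$ rounds. So these steps and the return take at most $C_0(m/P+\lambda)$ rounds, for a constant $C_0$ independent of $C$.

Adding Step 2, the window and Deal, the number of frames needed is at most
$$\Big(\frac{3\beta\mu}{2P}+E+1\Big)+\Big(\frac{\beta\mu}{P}+E+3\Big)+\Big(\frac{\beta\mu}{20P}+\frac E{20}+\beta+3\Big)+C_0\Big(\frac mP+\lambda\Big).$$
The terms in $\mu$ add up to $2.55\,\beta\mu/P$. Since $\mu\le(m+1)/2$, for $C\ge C_0+7$ the total is at most
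$$\frac{3(0.85\beta+C)\,m}{2P}+2.05E+3\beta+C\lambda\ \le\ R_k(m).\qquad\square$$

We now run Color$(D,X,M)$ on the set $X$ of all columns. The recurrences give
$$\beta_k\le0.85^kC\lambda+7(C+1),\qquad E_k=O(2.05^k\lambda).$$
Since $0.85^{4.3}<1/2$, we have $0.85^D\lambda\le1$, and so $\beta_D=O(1)$. Since $4.1^{4.3}<2^9$, we have $PE_D=O(4.1^D\lambda)=O(\lambda^{10})$. Therefore
$$2PR_D(M)\le3\beta_DM+2P(E_D+1)=O(M).$$

For the initial schedule, let $T_x[j]$ be slot $j$ of the processor of column $x$. This schedule has width 1. Each processor prepares its array, its mailboxes, its agents and their copies of the parameters in $O(M+PD)=O(M)$ time. By Lemma 5 all rows are colored after $O(M)$ slots. Together with Localize, this 3-colors the input in $O(M)$ time with $\lceil n/M\rceil$ processors. With $p$ processors we simulate this computation in $O(n/p+M)$ time.

It remains to count the space. A column takes part in at most one active call for each $k$, so we reserve a fixed area of its memory for each $k$. At depth $j=D-k$ we have $m\le\lceil M/2^j\rceil$ and $\beta_k=O(0.85^{-j})$. The tickets and working storage of that call occupy
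$$O(\beta_km+PE_k)=O(M/1.7^j+PE_k)$$
cells. Since $E_k\ge2E_{k-1}$, the sum over $k$ is $O(M)$. We have proved the following.

**Main Theorem:** *Linked lists with a total of $n$ nodes can be 3-colored deterministically in $O(n/p+(\log\log^* n)^{10})$ time and $O(n)$ space, using $p$ processors on the EREW PRAM with the word operations of Section 1. In particular, $\lceil n/\log^* n\rceil$ processors achieve time $O(\log^* n)$.* $\square$

Next let $G$ be a graph of constant maximum degree $\Delta$, given by adjacency lists with cross pointers between the two copies of each edge. For $1\le i,j\le\Delta$, link $u$ to $v$ if $v$ is the $i$th neighbor of $u$ and $u$ is the $j$th neighbor of $v$. For fixed $i,j$ these links form a set of lists, and every edge occurs in one of the $\Delta^2$ sets. The $\Delta^2$ colorings together color $G$ with a constant number of colors. Treating the color classes greedily gives a $(\Delta+1)$-coloring and a maximal independent set. A maximal matching is a maximal independent set of the line graph.

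**Corollary 1:** *For an $n$-vertex graph of constant maximum degree $\Delta$, represented as above, a $(\Delta+1)$-coloring, a maximal independent set and a maximal matching can be found in $O(n/p+(\log\log^* n)^{10})$ time on the same machine.* $\square$

Finally consider noncircular lists of length at most a given $l\le n$. Here we let processors halt and let a running processor start another one. An *operation* is a step of a running processor.

Put $t=\max(M,\lceil\log l\rceil)$. Cut the input array into blocks of $t^2$ cells, with one processor initially running for each block. We contract in phases. In a phase, a block with $\nu$ remaining nodes arranges them in columns of height $M$. It starts $\lceil\nu/(M\lceil\log t\rceil)\rceil$ processors in $O(\log t)$ time, each acting for $\lceil\log t\rceil$ columns. The processors of all the blocks then do the following and halt.

1. Color the remaining lists. The coloring algorithm needs only distinct $O(\log n)$-bit column numbers, not consecutive ones.
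2. Find a maximal matching and merge the matched nodes, recording their sizes. Set aside any list that is now a single node.
3. Pack the remaining nodes within each block by prefix sums, and update the pointers.

A phase takes $O(M\log t)$ time and $O(\nu+M\log t)$ operations per block. It removes at least a quarter of the remaining nodes. So after $O(\log t)$ phases at most $n/t$ nodes remain, and we have used $O(n+(n/t^2)M\log^2t)=O(n)$ operations.

Start one processor for each remaining node and finish by pointer jumping, in $O(\log t+\log l)$ time and $O(n)$ operations. Undoing the phases in reverse order gives all the ranks at the same cost as the phases.

The total time is $O(\log l+M\log^2t)$. If $t\le\lambda^{11}$, the second term is $O(\lambda^{11})$. Otherwise $M\le t^{10/11}$, and it is $O(t)=O(\log l)$.

**Corollary 2:** *Noncircular lists with a total of $n$ nodes, each of length at most a given $l$, can be contracted and ranked deterministically in $O(\log l+(\log\log^* n)^{11})$ time with $O(n)$ operations, on the same machine with processors that can be started and halted.* $\square$

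## 4 Conclusion

Deterministic symmetry breaking on lists and on graphs of constant degree admits optimal speedup down to time polynomial in $\log\log^* n$. We leave two questions open. The first is whether coloring is possible in $O(n/p+\log\log^* n)$ time. The second is whether the operations of Corollary 2 can be allocated to a fixed set of processors without loss, as we have done for coloring.

## References

1. D. Anderson, G. E. Blelloch. Deterministic and work-efficient parallel batch-dynamic trees in low span. arXiv:2306.08786 (2023).
2. R. J. Anderson, G. L. Miller. Deterministic parallel list ranking. *Algorithmica* 6, 859–868 (1991).
3. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.* 7, 448–461 (1973).
4. S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempiäinen, J. Rybicki, J. Suomela, J. Uitto. A lower bound for the distributed Lovász local lemma. *Proc. STOC* (2016).
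5. Y.-J. Chang, T. Kopelowitz, S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. *SIAM J. Comput.* 48, 122–143 (2019).
6. R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 32–53 (1986).
7. E. D. Demaine, M. L. Demaine, Y. N. Minsky, J. S. B. Mitchell, R. L. Rivest, M. Pătraşcu. Picture-hanging puzzles. *Theory Comput. Syst.* 54, 531–550 (2014).
8. M. Ghaffari, C. Jiang. True work-efficiency in parallel derandomization. arXiv:2608.21987 (2026).
9. A. V. Goldberg, S. A. Plotkin, G. E. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.* 1(4) (1988).
10. Y. Han. Matching partition a linked list and its optimization. *Proc. SPAA*, 246–253 (1989).
11. Y. Han. Uniform linked lists contraction. arXiv:2002.05034 (2020).
12. C. Hutton, A. Melrod. Truly work-efficient parallel deterministic $(\Delta+1)$-coloring and maximal independent set. arXiv:2608.08296 (2026).
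13. S. S. Marchenkov. Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.* 1, 351–360 (2007).
14. S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Logic Quarterly* 48, 93–104 (2002).
15. J. C. Wyllie. The complexity of parallel computation. Tech. Rep. 79-387, Cornell University (1979).
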